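# CatchUp: Tight Bounds for Zero-Respecting Block Coordinate Federated Learning with Homogeneous Data and Unequal Links

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated block coordinate methods such as ParaBlock send a client one block of the model per round, so a slow or absent client falls behind. We determine what this costs for smooth non-convex objectives, in high dimension and among zero-respecting algorithms. Each client has its own availability, download speed and number of local steps. We assume homogeneous data, i.i.d. rounds without positive correlation between clients, and a sufficiently small target error $\varepsilon$. We then identify the optimal number of rounds up to absolute constants. If $S$ of $N$ clients are sampled and a full download takes $q$ visits, the complexity contains a term proportional to $N^{1-1/q}\varepsilon^{-2-2/q}/S$. The lower bound uses a new hard function whose smoothness does not depend on how many coordinates a client needs in order to make progress. The same function removes all logarithmic factors from Tyurin's lower bound for randomly sparsified downlinks, provided the dimension exceeds his threshold by logarithmic factors.

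## 1 Introduction

In federated block coordinate descent (BCD), the model is split into $B$ blocks, and clients train and exchange one block at a time. ParaBlock (Wang et al., 2025) hides this exchange behind the next round of computation. Its authors state an $O(1/\sqrt{TKN})$ rate for $T$ rounds, $K$ local steps and $N$ clients that are always present and equally fast. They also test partial participation and unequal bandwidth, and leave the design of a method for the latter to future work.

Both extensions meet the same obstacle. A link that carries one block per round can keep up with the server, but has no spare capacity for missed updates. An algorithm might avoid the obstacle by using outdated blocks, freezing part of the model, or letting clients recompute what they missed. We show that, in the worst case, these devices gain at most a constant factor over waiting for complete downloads.

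Our contributions concern zero-respecting algorithms and are as follows.

- **A tight bound for unequal clients.** For homogeneous data, under the participation and accuracy conditions of Section 5, one formula gives the optimal round complexity for all availabilities, download times and local step counts (Theorem 5.5).
- **The exact effect of population size.** Under uniform sampling, the formula contains the waiting time for $q$-fold birthday collisions (Corollary 5.6). Under full participation, it shows how far the leading term stated for ParaBlock can be improved.
- **A downlink lower bound without logarithms.** Tyurin (2025) asked whether the logarithmic factors in his lower bounds can be eliminated. We eliminate them from his server-to-worker bound, under a slightly stronger condition on the dimension (Theorem 5.10).

## 2 Related Works

**BCD for federated learning.** FedBCGD (Liu et al., 2024), ParaBlock and ParaBlock++ (Wang and Tan, 2026) come with upper bounds for particular algorithms. Our proofs do not use those bounds.

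**Returning clients.** Sattler et al. (2019) observed that a client's download grows with the number of rounds it has skipped. GlueFL (He et al., 2023) responds by resampling recent clients, and DoCoFL (Dorfman et al., 2023) by downloading in advance. These works motivate our question.

**Lower bounds.** We use the zero-chain method of Carmon et al. (2020), and the idea of Arjevani et al. (2023) of hiding new coordinates behind noise. Gruntkowska et al. (2024) prove a downlink lower bound for heterogeneous data.

The closest work is Tyurin (2025), which treats homogeneous data with identical workers that are always present. The idea of making a coordinate depend on many predecessors is his. In his function the smoothness constant grows with the number of predecessors, and the final bound loses up to $\log^6(N+1)$. Our function avoids this growth.

**Unequal workers.** Our matching algorithm follows the batch collection principle of Rennala SGD (Tyurin and Richtárik, 2023). The formula in Corollary 5.7 resembles the equilibrium time of Tyurin et al. (2024) for unequal uplinks.

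## 3 Preliminaries and Motivations

We minimize $f=\frac1N\sum_{i=1}^N f_i$ over $\mathbb R^d$, starting from $\theta_0=0$. The coordinates are split into $B$ equal blocks, and $U_b$ is the projection onto block $b$.

**The block protocol.** In round $t=1,2,\dots$, a random set $\mathcal S_t$ of clients is present. Absent clients keep their memory but do nothing. A *visit* of client $i$ has three steps.

1. *Download.* The link carries $B/q_i$ blocks per visit, where $q_i$ is a positive integer. A full model thus takes $q_i$ visits. A message is a vector in one block. It is fixed when its transmission starts and becomes usable when the transmission ends. An unfinished transmission may be resumed at the next visit or abandoned.
2. *Compute.* The client makes at most $K_i$ adaptive queries. A query $(\theta,b)$ returns $U_b\nabla f_i(\theta;\xi)$ for a fresh sample $\xi$.
3. *Upload.* The client sends any number of vectors, which the server can use from the next round on.

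A party *knows* a coordinate once that coordinate has been nonzero in one of its oracle answers or received messages. An algorithm is *zero-respecting* if each query point, message and output is supported on coordinates known to the party producing it. Some such restriction is needed, since one real number could otherwise encode the whole model. ParaBlock, with local SGD or Adam, is a zero-respecting algorithm with $q_i=B$.

**The catch-up bottleneck.** Suppose the server freezes the model for $W$ rounds. Client $i$, present with probability $p_i$, can work on that model from its $q_i$-th visit on. The expected number of queries made at the frozen model is

$$\Lambda(W)=\sum_{i=1}^N K_i\,y_i(W),\qquad y_i(W)=\mathbb E\big(\mathrm{Bin}(W,p_i)-q_i+1\big)_+ .$$

With noise variance $\sigma^2$, an $\varepsilon$-accurate gradient takes about $M=B(1+\sigma^2/\varepsilon^2)$ block queries. We define the *catch-up time*

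$$W_*=\min\{W\in\mathbb N:\ \Lambda(W)\ge M\}.$$

## 4 CatchUp and the Sliding-Window Chain

Let $L$ be the smoothness constant and $\mathcal F$ a bound on $f(0)-\inf f$.

**Algorithm 1 (CatchUp).** Run $I=\lceil 20L\mathcal F/\varepsilon^2\rceil$ stages of $W_*$ rounds each. Stage $n=0,\dots,I-1$ proceeds as follows.

1. Each client downloads $\theta_n$ during its first $q_i$ visits of the stage.
2. At its $q_i$-th and every later visit, it draws a uniform set of $\lceil B/q_i\rceil$ blocks. It makes $K_i$ queries at $\theta_n$, each in an independent uniform block from that set, and uploads the sum of the answers.
3. The server multiplies the sum of all uploads by $B/\Lambda(W_*)$ to obtain $g_n$, and sets $\theta_{n+1}=\theta_n-g_n/(10L)$.

The output is uniform among $\theta_0,\dots,\theta_{I-1}$.

**The hard function.** Let $\chi=1$ on $(-\infty,1]$ and $\chi=0$ on $[2,\infty)$, with $\chi(1+s)=1-10s^3+15s^4-6s^5$ for $s\in[0,1]$. Put

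$$\varphi(u)=\chi\Big(\frac{u+3}{2}\Big),\qquad \kappa(u)=\big(1-\chi(4|u|)\big)\chi(u-1),\qquad \psi(u)=9\int_u^\infty\kappa(v)\,dv .$$

For an integer $w\ge1$ and weights $z\in\mathbb R^d$, define

$$H_z(x)=\sum_{k=1}^d\psi(x_k)+\sum_{k=1}^d z_k\,\chi\Big(\frac{D_k(x)}{w}\Big)\varphi(x_k),\qquad D_k(x)=\sum_{l<k}\chi(x_l).$$

The sum $D_k$ counts the unfinished coordinates before $k$. Among the zero coordinates, only the first $2w$ can receive a gradient, wherever they lie. A client with many old gaps therefore learns nothing new.

Set $J=\lfloor L\mathcal F/(10^6\varepsilon^2)\rfloor$, $d=4wJ$ and $\lambda=4\varepsilon/\sqrt w$. Rescale to

$$f(\theta;z)=\frac{420\lambda^2}{L}\,H_z\Big(\frac{L\theta}{420\lambda}\Big),\qquad f=f(\cdot\,;\mathbf 1).$$

**Lemma 4.1.** If $J\ge1$, the following hold for every $w$.

- (a) $f$ is $L$-smooth and $f(0)-\inf f\le\mathcal F$.
- (b) If $\theta$ has at least $w$ zero coordinates, then $\|\nabla f(\theta)\|\ge2\varepsilon$.
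- (c) If $\theta_l=0$ and $\partial_l f(\theta;z)\ne0$, then $z_l\ne0$ and fewer than $2w$ of $\theta_1,\dots,\theta_{l-1}$ are zero.
- (d) If $\mathbb E z_k=1$ and $\operatorname{Var}z_k\le R-1$ for all $k$, then $\nabla f(\theta;z)$ is unbiased with variance at most $7200(R-1)\varepsilon^2$.

## 5 Theoretical Analysis

We state the assumptions and then the results. All proofs are in Appendices A and B.

**Assumption 5.1 (Smoothness).** Each $f_i$ is $L$-smooth, and $f(0)-\inf f\le\mathcal F$.

**Assumption 5.2 (Bounded Variance).** Stochastic gradients are unbiased. For all $\theta$, $\mathbb E\|\nabla f_i(\theta;\xi)-\nabla f_i(\theta)\|^2\le\sigma^2$ and $\frac1N\sum_i\|\nabla f_i(\theta)-\nabla f(\theta)\|^2\le\sigma_g^2$.

**Assumption 5.3 (Participation).** The sets $\mathcal S_t$ are i.i.d. and independent of the samples. They satisfy $\mathbb P(i\in\mathcal S_t)=p_i>0$, and $\mathbb P(i,i'\in\mathcal S_t)\le p_ip_{i'}$ for $i\ne i'$.

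**Assumption 5.4 (Accuracy).** For all $i$, $q_iK_i\le M/15000$ and $L\mathcal F/\varepsilon^2\ge10^7q_i^2$.

The first two assumptions are those of ParaBlock. The third covers independent availability and uniform sampling without replacement. The fourth holds for all small $\varepsilon$ when $\sigma>0$.

The condition on $q_iK_i$ says that downloading a model is faster than estimating a gradient alone, and it cannot be dropped. A single client that is always present can finish in $O(1+L\mathcal FM/(K\varepsilon^2))$ rounds without downloading, whereas $W_*\ge q$.

Let $T_*$ be the least number of rounds in which a zero-respecting algorithm guarantees $\mathbb E\|\nabla f(\hat\theta)\|^2\le\varepsilon^2$ on all instances satisfying Assumptions 5.1–5.2, in all dimensions. The symbol $\asymp$ hides absolute constants only.

**Theorem 5.5.** Under Assumptions 5.3–5.4 with $\sigma_g=0$,

$$T_*\asymp\frac{L\mathcal F}{\varepsilon^2}\,W_* .$$

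The lower bound holds for every $\sigma_g\ge0$, even if the algorithm knows all the sets $\mathcal S_t$ in advance. It uses blocks of dimension $O\big((1+\sigma^2/\varepsilon^2)L\mathcal F/\varepsilon^2\big)$.

Algorithm 1 attains the upper bound. It also does so for $\sigma_g>0$ if all clients have the same $(p,q,K)$ and $(B+qK)\sigma_g^2\le M\varepsilon^2$.

**Corollary 5.6 (Uniform sampling).** Suppose $S$ of $N$ clients are sampled uniformly and independently in each round, with $q_i=q$ and $K_i=K$. If Assumption 5.4 holds and $(B+qK)\sigma_g^2\le M\varepsilon^2$, then

$$T_*\asymp\frac{L\mathcal F}{\varepsilon^2}\left[q+\frac{M}{SK}+\frac{qN}{S}\Big(\frac{M}{NK}\Big)^{1/q}\right].$$

For one block per visit, that is $q=B$, this reads

$$T_*\asymp\frac{BL\mathcal F}{\varepsilon^2}\left[1+\frac{\sigma^2}{SK\varepsilon^2}+\frac{N^{1-1/B}}{S}\Big(\frac{\sigma^2}{K\varepsilon^2}\Big)^{1/B}\right].$$

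**Corollary 5.7 (Unequal bandwidth).** Suppose all clients are always present, $\sigma_g=0$, Assumption 5.4 holds and $q_1\le\dots\le q_N$. Then

$$T_*\asymp\frac{L\mathcal F}{\varepsilon^2}\,\min_{1\le k\le N}\left(q_k+\frac{M}{K_1+\dots+K_k}\right).$$

The same holds if each uplink is as slow as the corresponding downlink.

**Remark 5.8.** For $S=N$ and $q=B$, Corollary 5.6 gives the optimal leading term $\sqrt{BL\mathcal F\sigma^2/(TKN)}$ for the squared gradient norm. Corollary 5.4 of Wang et al. (2025) concerns one block of the gradient. With uniformly random blocks, its leading term for the full gradient is $B(\mathcal F+\sigma^2)/\sqrt{TKN}$. The dependence on $T$, $K$ and $N$ is therefore optimal, while the factor $B$ can be reduced to $\sqrt B$ and no further.

**Remark 5.9.** Under partial participation one cannot simply replace $N$ by $S$. If $S\le M/K\le N$ in Corollary 5.6, a link that needs $q$ visits per model takes order $q\,(NK/M)^{1-1/q}$ times as many rounds as one with $q=1$. For $q\ge2$ and large $N$, this far outweighs the $q$-fold saving per round. The exponent $1-1/q$ is that of the $q$-fold birthday problem (Klamkin and Newman, 1967).

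**Randomly sparsified downlinks.** We also consider Protocol 1 of Tyurin (2025), with a free uplink. There are $N$ workers sharing one function on $\mathbb R^d$, and each computes a full stochastic gradient in $h$ seconds. The server sends each worker one message at a time. It picks a vector and a size $P$, then keeps $P$ coordinates drawn afresh and uniformly without replacement. Delivery takes $\tau P$ seconds.

**Theorem 5.10.** Let $L\mathcal F/\varepsilon^2\ge10^7$ and $d\ge(L\mathcal F/\varepsilon^2)\ln(NL\mathcal F/\varepsilon^2)$. In this protocol, under Assumptions 5.1–5.2 with $\sigma_g=0$, the optimal time for a zero-respecting algorithm to guarantee $\mathbb E\|\nabla f(\hat\theta)\|^2\le\varepsilon^2$ is, up to absolute constants,

$$\frac{L\mathcal F}{\varepsilon^2}\min\left\{\tau d+h\Big(1+\frac{\sigma^2}{N\varepsilon^2}\Big),\ h\Big(1+\frac{\sigma^2}{\varepsilon^2}\Big)\right\}.$$

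Tyurin's Theorem 4.2 loses $\log^4(N+1)$ in the term $\tau d$ and $\log^6(N+1)$ in the term $h\sigma^2/\varepsilon^2$. It needs only $d\gtrsim L\mathcal F/(\varepsilon^2\log^3(N+1))$, so our dimension requirement is stronger by logarithmic factors.

## 6 Conclusion

Under the assumptions of Theorem 5.5, the catch-up time determines the complexity of federated BCD up to absolute constants. The theorem concerns zero-respecting algorithms whose downlink messages are blocks. It does not cover top-$k$ selection across blocks or quantization of the whole model. For heterogeneous data combined with unequal clients, our lower bound still holds, but we have no matching upper bound.

## A Proofs of the Main Results

### A.1 Proof of Lemma 4.1

The function $\chi$ is $C^2$ and nonincreasing, with $|\chi'|\le2$ and $|\chi''|\le6$. Since $\chi\ge0$, Taylor's inequality gives $\chi'^2\le12\chi$. The definitions also give:

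- $0\le\varphi\le1$, $-1\le\varphi'\le0$ and $|\varphi''|\le3/2$. Moreover, $\varphi=0$ on $[1,\infty)$ and $\varphi'\le-1/2$ on $[-1/2,1/2]$.
- $0\le\kappa\le1$ and $\kappa(0)=0$. Moreover, $\kappa(u)=1$ when $|u|\ge1/2$ and $u\le2$.
- $\psi\ge0$, $\psi(0)\le27$ and $|\psi''|\le72$.

Write $H=H_{\mathbf 1}$ and fix $x$. Let $\mathcal A=\{k:x_k<1,\ D_k<2w\}$. For $k\notin\mathcal A$, the term $\chi(D_k/w)\varphi(x_k)$ has zero gradient and Hessian at $x$. Each $k\in\mathcal A$ contributes $1$ to every later $D_l$, so $|\mathcal A|\le2w$. For $k\in\mathcal A$, the vector $v_k=\nabla D_k$ satisfies $\|v_k\|^2\le12D_k\le24w$.

**(a)** The Hessian of $H$ is the sum of the following five matrices, where the sums run over $k\in\mathcal A$.

| Matrix | Bound on its operator norm |
|---|---|
| $\operatorname{diag}(\psi''(x_l))$ | $72$ |
| $\sum\chi(D_k/w)\varphi''(x_k)e_ke_k^\top$ | $3/2$ |
| $w^{-2}\sum\chi''(D_k/w)\varphi(x_k)v_kv_k^\top$ | $2w\cdot6\cdot24w/w^2=288$ |
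| $w^{-1}\sum\chi'(D_k/w)\varphi(x_k)\nabla^2D_k$ | $2w\cdot2\cdot6/w=24$ |
| $w^{-1}\sum\chi'(D_k/w)\varphi'(x_k)(e_kv_k^\top+v_ke_k^\top)$ | $2\sqrt{2w\cdot4\cdot24w}/w<28$ |

The last line uses the Frobenius norm, since the matrices $e_kv_k^\top$ occupy different rows. The total is below $420$, so $f$ is $L$-smooth. Also $H\ge0$ and $H(0)\le28d$, so $f(0)-\inf f\le420\cdot16\cdot112\,J\varepsilon^2/L\le\mathcal F$.

**(b)** We have

$$\partial_lH_z=-9\kappa(x_l)+z_l\,\chi(D_l/w)\varphi'(x_l)+\frac{\chi'(x_l)}{w}\sum_{k\in\mathcal A,\,k>l}z_k\,\chi'(D_k/w)\varphi(x_k).\tag{1}$$

Take $z=\mathbf 1$, and let $l$ be one of the first $w$ indices with $x_l<2$. Then $D_l<w$, so $\chi(D_l/w)=1$.

If $|x_l|\le1/2$, the last term of (1) vanishes and $\partial_lH\le-1/2$. Otherwise $\kappa(x_l)=1$ and the last term is at most $8$, so $\partial_lH\le-1$. Hence $\|\nabla f\|^2\ge\lambda^2w/4=4\varepsilon^2$.

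**(c)** At $x_l=0$, (1) equals $z_l\chi(D_l/w)\varphi'(0)$. The sum $D_l$ is at least the number of zeros before $l$.

**(d)** The function $H_z$ is affine in $z$, which gives unbiasedness. Put $\zeta=(z_k-1)_{k\in\mathcal A}$. Then

$$\|\nabla H_z-\nabla H\|\le\|\zeta\|_2+\frac2w\sqrt{24w}\,\|\zeta\|_1\le(1+2\sqrt{48})\|\zeta\|_2\le15\|\zeta\|_2 .$$

The variance is thus at most $\lambda^2\cdot225\cdot2w(R-1)=7200(R-1)\varepsilon^2$. ∎

### A.2 Lower Bound in Theorem 5.5

**The instance.** Let $R=1+\lfloor\sigma^2/(7200\varepsilon^2)\rfloor$ and $w=BR$. Then $w\ge M/7201$. With $\bar q=\max_iq_i$, Assumption 5.4 gives

$$q_iK_i\le w/2,\qquad J\ge10\bar q^{\,2}.$$

Arrange the $4wJ$ coordinates in consecutive rows of length $B$, and let the columns be the blocks. Group the rows into $J$ consecutive *segments* of $4R$ rows, so each segment has $4w$ coordinates.

Draw $\xi$ uniformly from $\mathbb Z/R\mathbb Z$. Put $z_k=R$ if the row of $k$ is congruent to $\xi$, and $z_k=0$ otherwise. Every client has the objective $f$ and the sample functions $f(\cdot\,;z)$. By Lemma 4.1, Assumptions 5.1–5.2 hold with $\sigma_g=0$.

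A query *reveals* coordinate $l$ if $l$ is zero in the query point and nonzero in the answer. Every coordinate known to any party has been revealed by some query. Lemma 4.1(c) gives two rules, valid for every sample.

- **(R1)** A query reveals at most four coordinates in each segment.
- **(R2)** A query reveals $l$ only if its point has fewer than $2w$ zeros before $l$.

Let $t_j$ be the first round in which a coordinate in segment $j$ or later is revealed. Suppose an algorithm meets the accuracy target after $T$ rounds. If $t_J>T$, its output vanishes on segment $J$. Lemma 4.1(b) therefore forces

$$\mathbb P(t_J\le T)\ge3/4.\tag{2}$$

Steps 1–3 are deterministic statements on the event $t_J\le T$.

**Step 1: each segment needs many queries.** When computation starts in round $t_j$, no client knows a coordinate of segment $j$. By (R1), client $i$ learns at most $4K_i\le2w$ of them in that round. By (R2), it reveals nothing beyond segment $j$. Thus $t_{j+1}>t_j$, and so $T\ge J$.

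Some query in round $t_{j+1}$ reveals a coordinate beyond segment $j$. By (R2), its point has more than $2w$ nonzero coordinates in segment $j$. By (R1), more than $w/2$ queries in the rounds $[t_j,t_{j+1}]$ reveal a coordinate of segment $j$.

**Step 2: only frequent visitors make these queries.** Suppose client $i$ reveals a coordinate of segment $j$ in round $t$. Write $q=q_i$. For $1\le\ell<q$, put

$$a=\Big\lceil\frac{q}{q-\ell}\Big\rceil,\qquad A_\ell=a^2\le q^2 .$$

We claim that if $j>A_\ell$, then client $i$ has at least $\ell+1$ visits in $[t_{j-A_\ell},t]$.

Suppose it has at most $\ell$. Messages started before round $t_{j-A_\ell}$ vanish on segments $j-A_\ell$ and later. At most $\ell B/q$ messages are both started and completed during these visits. So there are $\beta\ge B(q-\ell)/q\ge B/a$ blocks in which the client has downloaded nothing about those segments.

Split segments $j-a^2,\dots,j-1$ into $a$ consecutive *stretches* of $a$ segments each. Let $Z_s$ be the coordinates of stretch $s$ that lie in these $\beta$ blocks. Then $|Z_s|=4Ra\beta\ge4w$. The client can learn coordinates of $Z_s$ only from its own queries during these visits.

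Number those queries in order. Let $n_s$ be the first that reveals a coordinate in stretch $s$ or later, and let $n_{a+1}$ be the first that reveals one in segment $j$ or later.

By (R2), the point of query $n_{s+1}$ has more than $2w$ nonzero coordinates in $Z_s$. They were revealed by queries numbered in $[n_s,n_{s+1})$. By (R1), each such query reveals at most $4a$ of them, so $n_{s+1}-n_s>w/(2a)$.

Summing over $s=1,\dots,a$ gives more than $w/2$ queries. But the client made at most $\ell K_i\le w/2$. This proves the claim.

**Step 3: most segments are crossed quickly at every scale.** Put $V=\lceil4T/J\rceil$, so that $V\le5T/J$. Call $j\in\{1,\dots,J-1\}$ *slow* if $t_{j+1}-t_{j-r}>(r+1)V$ for some $0\le r<j$.

Take the largest slow $j$ and mark its interval $\{j-r,\dots,j\}$. Repeat with the largest slow index below $j-r$. The marked intervals are disjoint and cover all slow indices. On a marked interval of length $n$, the increments $t_{k+1}-t_k$ sum to more than $nV$. Hence at most $T/V\le J/4$ indices are slow. At least $J-1-\bar q^{\,2}-J/4\ge J/2$ indices $j>\bar q^{\,2}$ are therefore not slow.

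Call a visit of client $i$ *dense* if, for every $1\le\ell<q_i$, its $\ell$-th previous visit occurred at most $(A_\ell+1)V$ rounds earlier. This property depends only on the sets $\mathcal S_t$.

Let $j>\bar q^{\,2}$ be an index that is not slow. Then $t_{j+1}-t_{j-A_\ell}\le(A_\ell+1)V$. By Step 2, every query counted for $j$ in Step 1 belongs to a dense visit. Each round lies in at most two intervals $[t_j,t_{j+1}]$, so

$$G:=\sum_{\text{dense visits }(i,t),\ t\le T}K_i\ \ge\ \frac12\cdot\frac J2\cdot\frac w2=\frac{Jw}{8}.\tag{3}$$

**Step 4: dense visits are rare.** Lemma B.2 and the independence of rounds give

$$\mathbb EG\le\frac TV\,\Lambda(22000V)\le\frac J4\,\Lambda(22000V).$$

By (2) and (3), $\mathbb EG\ge3Jw/32$. Hence $\Lambda(22000V)\ge3w/8\ge M/20000$. The function $\Lambda$ is superadditive by Lemma B.1(a), so

$$W_*\le20000\cdot22000\,V=O(T/J).$$

Since $J\asymp L\mathcal F/\varepsilon^2$, the lower bound follows. No step restricted how the algorithm depends on the sets $\mathcal S_t$. ∎

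### A.3 Upper Bound in Theorem 5.5

Fix a stage and condition on its model $\theta$. Write $\Lambda=\Lambda(W_*)$, $y_i=y_i(W_*)$ and $\nabla_i=\nabla f_i(\theta)$. Let $Y_i$ be the number of uploads of client $i$, so $\mathbb EY_i=y_i$.

The weights $\omega_i=K_iy_i/\Lambda$ sum to one. In both cases of the theorem,

$$\sum_i\omega_i\nabla_i=\nabla f(\theta),\qquad\sum_i\omega_i\|\nabla_i\|^2\le\|\nabla f(\theta)\|^2+\sigma_g^2 .$$

An upload $r$ of client $i$ has mean $K_i\nabla_i/B$, so $g_n$ is unbiased. Put $u=\lceil B/q_i\rceil$. Two distinct queries in one visit both use a given block with probability $1/(uB)$. Thus

$$B^2\,\mathbb E\|r\|^2\le BK_i\big(\|\nabla_i\|^2+\sigma^2\big)+\frac{BK_i^2}{u}\|\nabla_i\|^2\le K_i\big(B\sigma^2+(B+q_iK_i)\|\nabla_i\|^2\big).$$

Given the $Y_i$, the uploads are independent and $g_n$ has mean $\Lambda^{-1}\sum_iK_iY_i\nabla_i$. By Lemma B.3, this conditional mean has variance at most $2\Lambda^{-2}\sum_iq_iy_iK_i^2\|\nabla_i\|^2$.

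Let $Q=\max_iq_iK_i$. The law of total variance gives

$$\mathbb E\|g_n-\nabla f(\theta)\|^2\le\frac{B\sigma^2+(B+3Q)\big(\|\nabla f(\theta)\|^2+\sigma_g^2\big)}{\Lambda}\le4\|\nabla f(\theta)\|^2+4\varepsilon^2 .$$

Here we used $\Lambda\ge M\ge\max\{B,Q,B\sigma^2/\varepsilon^2\}$ and the condition on $\sigma_g$. With $\gamma=1/(10L)$, smoothness yields

$$\mathbb Ef(\theta_{n+1})\le\mathbb Ef(\theta_n)-\tfrac34\gamma\,\mathbb E\|\nabla f(\theta_n)\|^2+\tfrac15\gamma\varepsilon^2 .$$

Summing over the stages gives $\mathbb E\|\nabla f(\hat\theta)\|^2\le40L\mathcal F/(3I)+4\varepsilon^2/15\le\varepsilon^2$. The algorithm uses $IW_*$ rounds. ∎

### A.4 Proofs of the Corollaries

For Corollary 5.6, apply Lemma B.1(b,c) with $p=S/N$ and $\mu=M/(NK)$. When $q=B$, Assumption 5.4 implies $\sigma\ge\varepsilon$. Together with $1\le B^{1/B}\le2$, this gives the second formula.

For Corollary 5.7, we have $\Lambda(W)=\sum_iK_i(W-q_i+1)_+$. Thus $W_*\le q_k+M/(K_1+\dots+K_k)$ for every $k$. Conversely, let $k$ be the largest index with $q_k\le W_*$. Then $M\le W_*(K_1+\dots+K_k)$, so the minimum is at most $2W_*$.

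With slow uplinks, each client sums its uploads and sends the sum at the end of the stage. Only clients with $q_i\le W_*$ contribute, so this at most doubles the stage length. ∎

### A.5 Proof of Theorem 5.10

The upper bounds are standard. Minibatch SGD with $\lceil1+\sigma^2/(N\varepsilon^2)\rceil$ samples per worker and full downloads attains the first term. SGD on one worker attains the second.

For the lower bound, let $w=\lfloor d/(4J)\rfloor$. The hypotheses give $J\ge10$ and $w\ge\ln(2NJ)$. Place $f$ on the first $4wJ$ coordinates, split into $J$ segments of length $4w$.

Put $R=1+\sigma^2/(7200\varepsilon^2)$. Let the $z_k$ be independent, equal to $R$ with probability $1/R$ and to zero otherwise. By Lemma 4.1 this instance is admissible. By part (b), the target is missed at any time when, with probability at least $1/2$, at least $w$ of these coordinates are unrevealed. We exhibit three such times.

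**Time $(J-1)h$.** A gradient finished by time $jh$ was started by time $(j-1)h$. By induction and Lemma 4.1(c), nothing beyond segment $j$ is revealed by time $jh$.

**Time $JhR/(2N)$.** At most $JR/2$ gradients have finished. Each reveals at most $2w/R$ coordinates in expectation. By Markov's inequality, fewer than $3wJ$ coordinates are revealed with probability at least $2/3$.

**Time $(J-1)\delta$, where $\delta=\min\{\tau d,hR\}/32$.** By the first case we may assume $\delta>h$. Fix a worker and the interval $((j-1)\delta,j\delta]$. The worker finishes at most $2\delta/h\le R/16$ gradients in it. The messages both started and delivered in it have total size at most $d/32$.

Let $X$ count, with multiplicity, the coordinates of segment $j$ that have $z_k\ne0$ in these gradients or are kept in these messages. Given the past, the contribution $X'$ of one gradient satisfies $\mathbb E2^{X'}\le e^{4w/R}$. For a message of size $P$,

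$$\mathbb E2^{X'}=\sum_{A\subseteq\text{segment }j}\mathbb P(A\text{ is kept})\le(1+P/d)^{4w}\le e^{4wP/d}.$$

Whether an item counts is determined before its randomness is drawn. The product of the factors $2^{X'}$, each divided by its bound, is therefore a supermartingale. It follows that $\mathbb E2^X\le e^{3w/8}$ and $\mathbb P(X>2w)\le e^{-w}$.

By a union bound, with probability at least $1/2$ we have $X\le2w$ for all workers and all $j\le J$. On this event, suppose nothing beyond segment $j-1$ is revealed by time $(j-1)\delta$. Messages started by then vanish on segment $j$, so each worker knows at most $2w$ of its coordinates at time $j\delta$. By Lemma 4.1(c), nothing beyond segment $j$ is revealed by that time. By induction, segment $J$ is unrevealed at time $(J-1)\delta$.

The largest of the three times is at least a constant multiple of $J\min\{\tau d+h+hR/N,\ hR\}$, which is the claimed bound. ∎

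## B Supporting Lemmas

In the first two lemmas, fix $p\in(0,1]$ and an integer $q\ge1$. Write $X\sim\mathrm{Bin}(W,p)$ and $y(W)=\mathbb E(X-q+1)_+$.

**Lemma B.1.** Let $\mu>0$.

- (a) $y(W+W')\ge y(W)+y(W')$.
- (b) If $W\ge q+(2q\mu^{1/q}+\mu)/p$, then $y(W)\ge\mu$.
- (c) If $y(W)\ge\mu$, then $W\ge\max\{q,\ \mu/p,\ q\mu^{1/q}/(ep)\}$.

*Proof.* (a) Use $(x+x'-c)_+\ge(x-c)_++(x'-c)_+$ for $x,x',c\ge0$.

(b) Put $u=\mu^{1/q}$. If $u\ge1/2$, then $y(W)\ge Wp-q\ge\mu$. Otherwise the $W$ rounds contain $q$ disjoint intervals of length $\lceil2u/p\rceil$. Each contains a visit with probability at least $1-e^{-2u}\ge u$. Hence $y(W)\ge\mathbb P(X\ge q)\ge u^q$.

(c) We have $y(W)=0$ for $W<q$, and $y(W)\le Wp$. Also $y(W)\le\mathbb E\binom Xq=\binom Wqp^q\le(eWp/q)^q$. ∎

**Lemma B.2.** Let $V\ge1$ be an integer and $A_\ell=\lceil q/(q-\ell)\rceil^2$. In a sequence of independent Bernoulli($p$) trials, let $\rho$ be the probability that the $\ell$-th success occurs by trial $(A_\ell+1)V$ for all $1\le\ell<q$. Then $Vp\rho\le y(22000V)$.

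*Proof.* Assume $\rho>0$. If $q\ge2$, take $\ell=\lfloor q/2\rfloor\ge q/3$. Then $A_\ell\le4$, so $\ell\le5V$ and $q\le15V$. The last inequality also holds for $q=1$.

Take a union bound over the positions $u_1<\dots<u_{q-1}$ of the successes. We use

$$\mathbf 1\{u\le(A_\ell+1)V\}\le\frac{(A_\ell+2)^2}{(1+u/V)^2},\qquad\sum_{u\ge1}(1+u/V)^{-2}\le V .$$

These give

$$\rho\le\frac{(pV)^{q-1}}{(q-1)!}\prod_{\ell=1}^{q-1}(A_\ell+2)^2 .$$

Now $A_\ell+2\le6\big(q/(q-\ell)\big)^2$, and $\prod_\ell q/(q-\ell)=q^{q-1}/(q-1)!\le e^{q-1}$. Hence

$$\rho\le(36e^5pV/q)^{q-1}\le(5400\,pV/q)^{q-1}.$$

Put $\mu=Vp\rho$. Then $\mu\le Vp$, and $q\le2^q$ gives $\mu\le(10800\,pV/q)^q$. Therefore

$$q+\frac{2q\mu^{1/q}+\mu}{p}\le15V+21600V+V\le22000V,$$

and Lemma B.1(b) applies. ∎

**Lemma B.3.** Under Assumption 5.3, let $X_i$ count the visits of client $i$ in $W$ rounds, and put $Y_i=(X_i-q_i+1)_+$. For any fixed vectors $v_i$,

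$$\mathbb E\Big\|\sum_i(Y_i-\mathbb EY_i)v_i\Big\|^2\le2\sum_iq_i\,y_i(W)\|v_i\|^2 .$$

*Proof.* We use the Efron–Stein inequality in the following form (Boucheron et al., 2013, Theorem 3.1). If $Y$ is a function of independent variables and $Y^{(t)}$ does not depend on the $t$-th one, then $\operatorname{Var}Y\le\sum_t\mathbb E(Y-Y^{(t)})^2$.

Obtain $Y_i^{(t)}$ by deleting any visit in round $t$. Then

$$\operatorname{Var}Y_i\le\mathbb E\big[X_i\mathbf 1\{X_i\ge q_i\}\big]\le q_i\,\mathbb EY_i .$$

By Assumption 5.3, client $i'\ne i$ is no more likely to be present when $i$ is present than when $i$ is absent. So $\mathbb E[Y_{i'}\mid X_i]$ is nonincreasing in $X_i$. Since $Y_i$ is nondecreasing in $X_i$, we get $\operatorname{Cov}(Y_i,Y_{i'})\le0$.

Let $\Sigma$ be the covariance matrix of the $Y_i$, and let $D$ be its diagonal. The off-diagonal entries are nonpositive and $\Sigma$ is positive semidefinite. For every real vector $c$, with $|c|$ taken entrywise,

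$$c^\top\Sigma c\le2c^\top Dc-|c|^\top\Sigma|c|\le2c^\top Dc .$$

Apply this to each coordinate of the vectors $v_i$ and sum. ∎
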